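# Pattern Fairness Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player games on finite colored graphs in which the goal prescribes the asymptotic frequencies of words of colors. When consistent frequencies are prescribed for *all* finite words, we prove that the numbers are irrelevant: a player can enforce them if and only if she can force every word of positive frequency to occur infinitely often. We deduce that deciding whether she can force a normal sequence is PSPACE-complete. Asking only that the words of one given length $\ell$ be equally frequent leads to higher complexity. This problem is Co-NEXP-complete for $\ell$ in unary and Co-2NEXP-complete for $\ell$ in binary. With a single player it is EXP-complete and 2EXP-complete, respectively. All lower bounds hold for a fixed number of colors.

## 1 Introduction

A scheduler and the jobs it controls can be modeled as two players moving a token on a finite graph, where the color of an edge names the job that advances. Classical fairness asks that every color occur infinitely often. Bianco, Faella, Mogavero, and Murano [1, 2] introduced a strictly stronger, quantitative requirement: every color must occur with a prescribed asymptotic frequency. If these frequencies are all equal, the path is called *balanced*. They placed the resulting decision problems in PTIME for graphs and in Co-NP for games.

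Color frequencies say nothing about order. The round-robin schedule $(123)^\omega$ is balanced, yet job 2 always runs right after job 1, and so always inherits the state in which job 1 leaves the shared resources. To exclude such biases, one may ask that all words of length $\ell$ be equally frequent. We call such a path *$\ell$-balanced*. A path that is $\ell$-balanced for all $\ell$ is *normal* in the sense of Borel. When can a scheduler enforce fairness among patterns, and how hard is this to decide?

Our first result is that the gap between quantitative and qualitative fairness closes when all patterns are considered together. Let $\mu$ be any consistent assignment of frequencies to all finite words. Then the scheduler can enforce $\mu$ if and only if she can force each word $w$ with $\mu(w)>0$ to occur infinitely often. No ergodicity, rationality, or computability assumption on $\mu$ is needed.

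Our second result is the exact complexity of $\ell$-balance, which first rises and then falls as the order grows. In the table below, the first row follows directly from [1, 2]. The other entries are completeness results proved here.

| Order | Graphs | Games |
|---|---|---|
| $\ell$ fixed | in PTIME | in Co-NP |
| $\ell$ in unary | EXP | Co-NEXP |
| $\ell$ in binary | 2EXP | Co-2NEXP |
| all $\ell$ at once | PSPACE | PSPACE |

Since $\mathrm{PSPACE}\subsetneq\mathrm{2EXP}$, checking one order given in binary is provably harder than checking all orders.

Apart from [1, 2], the closest work concerns multi-dimensional mean-payoff games [10]. It treats finitely many frequency constraints, whereas $\mu$ imposes infinitely many. For a finite order it yields the upper bounds above. Its hardness proofs, however, choose the weights freely, while here the dimensions are overlapping windows of one sequence and the target must be uniform. For one player, our first result essentially amounts to the classical existence of generic points in systems with the specification property [8]. The qualitative analogue of $\ell$-balance, whether a nondeterministic automaton accepts all words of a given length, is only PSPACE-complete [4].

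We borrow several techniques. Attractor decompositions are used as in [11], and loops are repeated in rounds of growing length as in [1, 2]. Letting one player choose a clause and the other a literal comes from [10]. Testing lengths by small moduli comes from [9], and the permutations in Lemma 11 are nonsingular feedback shift registers [5].

**Overview.** Section 2 fixes notation. Section 3 defines the goals and solves the games in which all word frequencies are prescribed. Section 4 determines the complexity of $\ell$-balance, and Section 5 concludes.

## 2 Preliminaries

Let $[k]=\{1,\dots,k\}$, with $k\ge2$. A *$k$-colored arena* is a tuple $A=(V_0,V_1,v_{\rm ini},E)$, where $V=V_0\uplus V_1$ is a finite set of nodes, $v_{\rm ini}\in V$, and $E\subseteq V\times[k]\times V$. Every node has an outgoing edge, and several of its outgoing edges may have the same color. Starting at $v_{\rm ini}$, the players build an infinite path, called a *play*. Player 0 (she) chooses the edge at nodes of $V_0$, and player 1 (he) at nodes of $V_1$.

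A *goal* is a set $W\subseteq[k]^\omega$. Player 0 *wins* $W$ if she has a strategy under which the color sequence of every play lies in $W$. We identify a play with its color sequence when no confusion arises. A *colored graph* is an arena with $V_1=\emptyset$.

We write $x^{\le n}$ for the prefix of $x$ of length $n$, and $|y|_w$ for the number of possibly overlapping occurrences of $w$ in $y$. The *frequency* of $w$ in $x$ is $\lim_n |x^{\le n}|_w/n$, if this limit exists. A sequence is *balanced* if each color has frequency $1/k$. The only result we need from [1, 2] is the following, whose strategy part rests on Kopczyński's theorem [7].

**Theorem 1 ([1, 2]).** *If player 0 cannot force a balanced play, then player 1 has a memoryless strategy under which no play is balanced. Whether she can force one is decidable in Co-NP, and in polynomial time on colored graphs, with $k$ part of the input.*

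A *subarena* is a set $Z\subseteq V$ in which every node has an edge into $Z$. Playing *in $Z$* means that both players use only edges within $Z$. A subarena $U\subseteq Z$ is an *$i$-trap in $Z$* if player $i$ has no edge from $U$ to $Z\setminus U$. The *attractor* $\mathrm{Attr}_i^Z(X)$ is the set of nodes from which player $i$ can force a visit to $X$ when playing in $Z$. The visit can be forced within $|\mathrm{Attr}_i^Z(X)|$ steps, and $Z\setminus\mathrm{Attr}_i^Z(X)$ is an $i$-trap in $Z$. An $i$-trap in an $i$-trap in $Z$ is an $i$-trap in $Z$.

## 3 Colored Games with Pattern Goals

A *frequency profile* is a map $\mu:[k]^*\to[0,1]$ such that $\mu(\varepsilon)=1$ and
$$\mu(w)=\sum_{a\in[k]}\mu(wa)=\sum_{a\in[k]}\mu(aw)\qquad\text{for all }w.$$
If all words have frequencies in a sequence, these frequencies form a profile. We identify a profile with the shift-invariant probability measure on $[k]^\omega$ that gives mass $\mu(w)$ to the sequences starting with $w$. Its *support* is $L_\mu=\{w\in[k]^+\mid\mu(w)>0\}$.

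We consider the following goals.

1. The *$\ell$-balance* goal $W_\ell$: every word of length $\ell$ has frequency $k^{-\ell}$.
2. The *profile* goal $W_\mu$: every nonempty word $w$ has frequency $\mu(w)$. The case $\mu(w)=k^{-|w|}$ is the *normality* goal $W_\infty=\bigcap_\ell W_\ell$.
3. The *recurrence* goal $F_L$, for $L\subseteq[k]^+$: every word of $L$ occurs infinitely often.

Clearly $W_{\ell+1}\subseteq W_\ell$ and $W_\mu\subseteq F_{L_\mu}$.

### 3.1 A Scheduling Example

Suppose that a scheduler grants slots to two jobs, and that a job uses a slot for two or three steps, as it pleases. The arena has an initial node $s$ of player 0 and, for each $a\in\{1,2\}$, nodes $p_a,q_a$ of player 1 with $a$-colored edges $s\to p_a$, $p_a\to s$, $p_a\to q_a$, and $q_a\to s$.

Player 0 wins $W_1$ by always serving a job that is not ahead. She loses $W_2$: if every slot lasts three steps, the words $12$ and $21$ together occupy at most a third of the positions.

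Now let her also grant slots of exactly two steps, through $a$-colored edges $s\to q_a$. She wins $W_2$ by producing $(1122)^\omega$. She still loses $W_3$, for the purely qualitative reason that $121$ never occurs. We show next that whenever she loses a profile goal, there is a reason of this kind.

### 3.2 Profile Goals and Recurrence Goals

**Theorem 2.** *For every arena and every frequency profile $\mu$, exactly one of the following holds.*

*(a) Player 0 wins $W_\mu$.*

*(b) There are a finite-memory strategy of player 1 and at most $|V|$ words in $L_\mu$ such that, in each play consistent with the strategy, one of these words occurs only finitely often.*

*In particular, player 0 wins $W_\mu$ iff she wins $F_{L_\mu}$. If $L_\mu=[k]^+$, the words in (b) can be chosen of length at most $2^{|V|}+|V|$.*

The proof compares both goals with the ability to produce a word on demand. For a subarena $U$ and a word $w$, define $S_U(w)\subseteq U$ as follows. Let $S_U(\varepsilon)=U$. A node of $U\cap V_0$ belongs to $S_U(aw)$ if some $a$-colored edge leads from it to $S_U(w)$. A node of $U\cap V_1$ belongs to $S_U(aw)$ if all its edges within $U$ have color $a$ and lead to $S_U(w)$.

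Thus, playing in $U$, player 0 can force the next $|w|$ colors to be $w$ from the nodes of $S_U(w)$, and player 1 can prevent this from all other nodes. We call $U$ *$L$-deficient* if $S_U(w)=\emptyset$ for some $w\in L$.

In a deficient subarena, player 1 can prevent $w$ at any one position, but perhaps not at several overlapping positions. The first lemma overcomes this by extending $w$ to the left.

**Lemma 3.** *Let $U$ be a nonempty $L_\mu$-deficient subarena. There are a word $y\in L_\mu$ and a finite-memory strategy of player 1 in $U$ under which $y$ never occurs, whatever the starting node. If $L_\mu=[k]^+$, one can take $|y|\le2^{|U|}+|U|$.*

*Proof.* Let $w\in L_\mu$ satisfy $S_U(w)=\emptyset$, and put $n=|w|$. Call a word $u$ *good* if, for all $0<p<n$,
$$u\text{ is a suffix of }u\,w^{\le p}\quad\Longrightarrow\quad w\text{ is a prefix of }w^{\le p}\,w .$$

We first show that player 1 can avoid $uw$ when $u$ is good. Whenever he is idle and the colors produced so far end with $u$, he starts preventing $w$. He becomes idle again as soon as the colors produced since that start cease to be a prefix of $w$. This needs only finite memory.

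Suppose that $uw$ occurs, with $u$ ending at time $t$. He did not start at time $t$, so he was still busy from a start at some time $t-p$, with $0<p<n$. The colors between these two times form $w^{\le p}$, and hence $u$ is a suffix of $uw^{\le p}$. By goodness, $w$ is a prefix of $w^{\le p}w$. So $w$ was produced right after time $t-p$, a contradiction.

It remains to find a good $u$ with $\mu(uw)>0$. Fix a length $h\ge1$. If $u$ is a suffix of $uw^{\le p}$, then it is a suffix of a power of $w^{\le p}$. So each $p$ accounts for at most one bad word of length $h$, and there are fewer than $n$ such words.

Let $u$ be bad because of $p$, and put $y=uw$. Let $d$ be the first position at which $w$ and $w^{\le p}w$ differ. Then $d>p$, and
$$y_i=y_{i-p}\ \text{ for }p<i<h+d,\qquad y_{h+d}\ne y_{h+d-p}.$$
Two occurrences of $y$ cannot start at a distance $s$ with $0<s\le h$. Indeed, position $h+d$ of the first would be position $h+d-s$ of the second, and the two displayed conditions would conflict. By shift invariance, $\mu(y)\le1/h$. Since $\sum_{|u|=h}\mu(uw)=\mu(w)$, every $h>n/\mu(w)$ yields a good $u$ with $\mu(uw)>0$.

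Finally, suppose $L_\mu=[k]^+$ and choose $w$ shortest. The sets $S_U(w')$, for the suffixes $w'$ of $w$, are pairwise distinct, so $n<2^{|U|}$. Hence some word of length $h=|U|$ is good. ∎

We now turn to player 0. Call a subarena $Z$ *$L$-rich* if no nonempty 0-trap in $Z$ is $L$-deficient.

**Lemma 4.** *Let $Z$ be $L$-rich, and let $x\in[k]^\omega$ have all its nonempty prefixes in $L$. From every node of $Z$, player 0 has a strategy in $Z$ under which every infinite play has $x$ as a suffix. Moreover, every finite prefix of such a play is a concatenation of at most $|Z|$ prefixes of $x$ and at most $|Z|$ further letters.*

*Proof.* Put $Z_1=Z$. As long as $Z_i\ne\emptyset$, define
$$X_i=\bigcap_n S_{Z_i}(x^{\le n}),\qquad Y_i=\mathrm{Attr}_0^{Z_i}(X_i),\qquad Z_{i+1}=Z_i\setminus Y_i .$$
Each $Z_i$ is a 0-trap in $Z$. So $X_i$ is the intersection of a decreasing chain of nonempty finite sets, and is nonempty. Hence the sets $Y_i$ partition $Z$.

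From $X_i$, player 0 can force in $Z_i$ the whole sequence $x$. Indeed, she can force each of its prefixes, and at each step one of her finitely many moves works for arbitrarily long prefixes.

From a node of $Y_i$ she begins *phase $i$*: playing as if in $Z_i$, she attracts the token to $X_i$ and then forces $x$. If player 1 leaves $Z_i$, the token enters some $Y_j$ with $j<i$, and she begins phase $j$. There are at most $|Z|$ phases, and at most $\sum_i|Y_i|=|Z|$ steps are spent attracting. ∎

**Lemma 5.** *If $Z$ is $L_\mu$-rich, then player 0 wins $W_\mu$ in $Z$ from every node.*

*Proof.* Call a word $y$ *$j$-accurate* if $\big||y|_w-\mu(w)|y|\big|\le|y|/j$ for all $w$ with $1\le|w|\le j$. We claim that, for each $j$ and all large $N$, player 0 can force from any node of $Z$ that the next $N$ colors form a $j$-accurate word.

By Birkhoff's ergodic theorem, for $\mu$-almost every $x$ each word $w$ has a frequency $f_x(w)$, and $\int f_x(w)\,d\mu(x)=\mu(w)$. Also, almost every $x$ has all its nonempty prefixes in $L_\mu$. The vector $(\mu(w))_{1\le|w|\le j}$ therefore lies in the closed convex hull of the frequency vectors of such sequences. Choose such sequences $x_1,\dots,x_s$ and convex coefficients $\lambda_1,\dots,\lambda_s$ with
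$$\Big|\sum_i\lambda_if_{x_i}(w)-\mu(w)\Big|\le\frac1{2j}\qquad(1\le|w|\le j).$$

For $i=1,\dots,s$ in turn, player 0 follows the strategy of Lemma 4 for $x_i$ during $\lfloor\lambda_iN\rfloor$ steps. She plays the remaining fewer than $s$ steps arbitrarily in $Z$. The outcome consists of a bounded number of prefixes of the $x_i$ and a bounded number of other letters. Furthermore,
$$\max_{n\le N}\big||x_i^{\le n}|_w-nf_{x_i}(w)\big|=o(N).$$
Hence $w$ occurs $N\sum_i\lambda_if_{x_i}(w)+o(N)$ times, uniformly over the behavior of player 1. This proves the claim.

Fix a suitable $N_j\ge j$ for each $j$. In stage $j=1,2,\dots$, player 0 produces $jN_{j+1}$ consecutive $j$-accurate blocks of length $N_j$. Consider a word $w$. A complete block of a stage $j\ge|w|$ contributes an error of at most $(1+|w|)/j$ times its length, counting the occurrences that cross its right end. At a time $n$ in stage $j>1$, the unfinished block has length at most $N_j\le n/(j-1)$. So the total error is $o(n)$, and $w$ has frequency $\mu(w)$. ∎

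*Proof of Theorem 2.* The two alternatives exclude each other. Put $Z^1=V$. As long as $Z^i$ has a nonempty $L_\mu$-deficient 0-trap $U^i$, let
$$Z^{i+1}=Z^i\setminus\mathrm{Attr}_1^{Z^i}(U^i).\tag{1}$$
The process stops with a possibly empty set $Z$ that is $L_\mu$-rich and is a 1-trap in $V$. If $v_{\rm ini}\in Z$, player 1 cannot leave $Z$, and Lemma 5 gives (a).

Otherwise, $v_{\rm ini}$ lies in some layer $Z^i\setminus Z^{i+1}$. Player 1 attracts the token to $U^i$ and then follows the strategy of Lemma 3, which avoids a word $y^i\in L_\mu$. Player 0 can interrupt him only by leaving $Z^i$. The token then enters a layer of smaller index, where he starts again. After finitely many interruptions some $y^i$ is avoided forever, which gives (b). The length bound is that of Lemma 3. ∎

**Corollary 6.** *For every arena, the following are equivalent.*

1. *Player 0 wins $W_\infty$.*
2. *She can force every word to occur infinitely often.*
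3. *She wins $W_\ell$ for $\ell=2^{|V|}+|V|$.*
4. *For every $x\in[k]^\omega$, she can force a play that has $x$ as a suffix.*

*Proof.* Item 1 implies items 2 and 3, and each of these excludes alternative (b) for the uniform profile. If item 1 holds, then $v_{\rm ini}\in Z$ in the previous proof, and Lemma 4 gives item 4. Conversely, apply item 4 to a normal sequence. ∎

### 3.3 PSPACE-Completeness

**Theorem 7.** *Given an arena and a nondeterministic finite automaton recognizing the support of a profile $\mu$, deciding whether player 0 wins $W_\mu$ is in PSPACE. The problem is PSPACE-hard already for $W_\infty$ on 2-colored graphs.*

*Proof.* To test whether $U$ is $L_\mu$-deficient, guess $w$ from right to left. Store only the set $S_U(w')$ for the current suffix $w'$, and one state of a backward run of the automaton. By Savitch's theorem, this test is in PSPACE. The iteration (1) can then be carried out in polynomial space by enumerating the candidate traps.

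For hardness, we use that universality is PSPACE-complete for nondeterministic automata over two letters in which all states are both initial and final [6, Lemma 6]. Repeatedly delete the states without outgoing transitions. This preserves universality, because a word that labels the beginning of arbitrarily long runs can be read through surviving states. If no state survives, the automaton is not universal.

Otherwise, add a new initial node with an edge to every state. If the automaton is universal, König's lemma shows that every infinite sequence labels a path from some state, so a normal play exists. If it is not, some word never occurs after the first step. ∎

## 4 The $\ell$-Balance Problem

The *$\ell$-balance problem* asks, given an arena and a number $\ell$, whether player 0 wins $W_\ell$. From now on, a *window* is a word of length $\ell$.

**Theorem 8.** *The $\ell$-balance problem is Co-NEXP-complete for $\ell$ in unary and Co-2NEXP-complete for $\ell$ in binary. On colored graphs it is EXP-complete and 2EXP-complete, respectively. Each lower bound holds for some fixed number of colors.*

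### 4.1 Membership

Form the arena with nodes $V\times[k]^\ell$ whose second component stores the last $\ell$ colors, initialized arbitrarily. Color each edge with the window stored at its target. A play is $\ell$-balanced iff its lift to this $k^\ell$-colored arena is balanced.

The new arena has exponential size for unary $\ell$ and doubly exponential size for binary $\ell$. So Theorem 1 gives all four upper bounds. It also shows that if player 0 does not win $W_\ell$, then player 1 wins with a *window strategy*, one that depends only on the current node and the last $\ell$ colors.

### 4.2 Shift Formulas and Request Arenas

We reduce from a satisfiability problem in which each clause relates overlapping words. For $z\in\{0,1\}^+$ and a bit $b$, let $z\triangleright b$ be obtained from $z$ by deleting its first bit and appending $b$.

A *guard* is a language $g\{0,1\}^*$ or $g0^*$, with $g\in\{0,1\}^+$. Note that a guard fixes the first bit of its words. A *literal* has the form $P(z)=\nu$ or $P(z\triangleright b)=\nu$, where $P$ is a predicate symbol and $b,\nu\in\{0,1\}$. It is *positive* if $\nu=1$. A *schema* consists of a guard and a nonempty disjunction of literals. A *shift formula* $\Phi$ is a finite set of schemas, and it is *Horn* if each schema has at most one positive literal.

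We call $\Phi$ *$m$-satisfiable* if its predicates can be interpreted as maps $\{0,1\}^m\to\{0,1\}$ so that each disjunction holds for all $z\in\{0,1\}^m$ in its guard. The proof of the next lemma is a tableau simulation, which we defer to Section 4.5.

**Lemma 9.** *The $m$-satisfiability problem is NEXP-hard for $m$ in unary and 2NEXP-hard for $m$ in binary. For Horn formulas it is EXP-hard and 2EXP-hard, respectively. In each case, hardness holds with $m\ge2$ for a family of formulas that differ only in one guard.*

We use the following colors: the *bits* $0,1$; four disjoint classes of *tags*, whose members are written $\mathsf A,\mathsf B,\mathsf C,\mathsf D$; and three more tags $\mathsf T_0,\mathsf T_1,\diamond$. Let $k$ be the total number of colors, and put $\ell=m+2$.

A *reply* is a word $\mathsf{CD}$ or $b\,\mathsf{CD}$, with $b$ a bit. An *option* is a nonempty set of replies. A *request system* specifies a set of two-letter words $\mathsf{AB}$, called *heads*, and a nonempty set of options for each head and each $z\in\{0,1\}^+$. These options may depend on $z$ only through its membership in finitely many given guards.

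A *request* is a window $\mathsf{AB}z$, where $\mathsf{AB}$ is a head and $z\in\{0,1\}^m$. The *trail* of a request $r$ with a reply $s$ is the list of consecutive windows of $rs$. Depending on the form of the reply, it is
$$\mathsf{AB}z,\quad \mathsf Bz\mathsf C,\quad z\mathsf{CD}\qquad\text{or}\qquad \mathsf{AB}z,\quad \mathsf Bzb,\quad zb\mathsf C,\quad (z\triangleright b)\mathsf{CD}.$$

The idea is that $\ell$-balance gives every request one unit of demand and every window one unit of capacity. The arena should force a reply after each request, but it is too small to count to $m$. We let player 0 certify lengths by small moduli instead.

Put $d_{\max}=2\lceil\log_2(m+2)\rceil+2$. Since $\mathrm{lcm}(1,\dots,n)\ge2^{n-1}$ for all $n$ [3], we have:

$(\ast)$ *For every integer $1\le e\le(m+2)^2$, some $d\le d_{\max}$ does not divide $e$.*

The *request arena* starts in *free mode*, where player 0 writes any colors and the arena remembers the last one. Two events end this mode. A choice made "while writing" a color is a choice among edges of that color.

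1. While writing $\mathsf T_0$ or $\mathsf T_1$, she chooses a modulus $d\le d_{\max}$. She then writes bits, which are counted modulo $d$. She may write a tag only if the count is not congruent to $m+1$.

2. While writing the second letter of a head, she declines or accepts.
   - If she *declines*, she chooses a modulus $d\le d_{\max}$ and writes counted bits as above. She may write a tag only if the count is congruent neither to $m$ nor to $m+1$.
   - If she *accepts*, she writes a word $z$ of bits, and the arena tracks the parity of $|z|$ and the guards. While writing a bit that makes $|z|\equiv m\pmod 2$, she may choose an option for this head and $z$. The token then moves to a node representing that option, where player 1 chooses one of its replies. The reply is written out, and free mode resumes.

A tag that ends a counted run of bits is treated as if written in free mode. The counters take $O(\log^2m)$ nodes, and the size of the rest of the arena does not depend on $m$. For a fixed number of colors and guards, that size is polynomial in the lengths of the guards. Player 1 owns only the option nodes. If all options are singletons, we may therefore regard the arena as a colored graph.

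An occurrence of a request is *served* if player 0 accepts its head and chooses an option exactly at its last bit. Distinct served occurrences, together with their replies, occupy disjoint stretches of the play.

**Lemma 10.** *In an $\ell$-balanced play of a request arena, all but $o(n)$ of the occurrences of requests in the first $n$ steps are served.*

*Proof.* There are $2^\ell$ windows $\mathsf T_bu$ with $u\in\{0,1\}^{m+1}$, and each of their occurrences is followed by a bit. There are also exactly $2^\ell$ windows consisting only of bits. Since all windows are equally frequent, only $o(n)$ occurrences of all-bit windows are not immediately preceded by $\mathsf T_0$ or $\mathsf T_1$.

It thus suffices to show that the head of an unserved request is followed by at least $m+2=\ell$ bits. If player 0 declined, she cannot write a tag after $m$ or $m+1$ bits. Suppose she accepted. She did not choose an option after at most $m-2$ bits, since a tag would then follow after at most $m-1$ bits. Parity forbids a choice after $m-1$ or $m+1$ bits, and she made none after $m$ bits. ∎

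**Lemma 11.** *Suppose that each request $r$ is assigned one of its options $o(r)$ and a reply $s(r)\in o(r)$, so that no window lies in two of the resulting trails. Then there is an $\ell$-balanced play in which options are chosen only at the ends of requests, and each occurrence of a request $r$ is served with option $o(r)$ and reply $s(r)$.*

*Proof.* For all bits $b$ and all $u\in\{0,1\}^{m+1}$, add the two-window trail $\mathsf T_bu,\ ub$. The windows of all trails are still pairwise distinct.

Map each non-final window of a trail to the next one. This is a partial injection that sends windows $au$ to windows $ua'$. For each $u\in[k]^{\ell-1}$, extend it to a bijection from $\{au\mid a\in[k]\}$ to $\{ua'\mid a'\in[k]\}$. We obtain a permutation of all windows.

Each cycle of this permutation is the list of consecutive windows of a periodic sequence $\gamma_i^\omega$, where $|\gamma_i|$ is the length of the cycle. These sequences have three properties:

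- each request $r$ is followed by $s(r)$;
- each window $\mathsf T_bu$, with $u\in\{0,1\}^{m+1}$, is followed by $b$;
- there are no $\ell+1$ consecutive bits, because the predecessor of an all-bit window $ub$ is $\mathsf T_bu$.

Let $y_{i,n}$ be the prefix of $\gamma_i^\omega$ of length $n|\gamma_i|+\ell$, extended by at most three letters to complete any trail in progress. Put
$$x=\prod_{n\ge1}\ \prod_i\ (y_{i,n}\,\diamond).$$
The $n$-th outer factor has length $nk^\ell+O(1)$ and contains each window $n+O(1)$ times, with constants independent of $n$. Hence $x$ is $\ell$-balanced. Since no trail contains $\diamond$, the three properties hold for $x$ as well.

It remains to realize $x$ as a play. The maximal run of bits after $\mathsf T_0$ or $\mathsf T_1$ has a length $j\le m+2$ with $j\ne m+1$. By $(\ast)$, player 0 can choose a modulus that does not divide $j-m-1$. If a head is followed by exactly $j<m$ bits, she declines, with a modulus that does not divide $(m-j)(m+1-j)$. Any other occurrence of a head starts a request $r$. She accepts and chooses $o(r)$ after $m$ bits, and player 1 answers $s(r)$. ∎

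### 4.3 Hardness on Games

**Lemma 12.** *For every shift formula $\Phi$ there is a request system such that, for all $m\ge2$, player 0 wins $W_{m+2}$ in the request arena iff $\Phi$ is not $m$-satisfiable.*

*Proof.* We use tags $\mathsf A,\mathsf D,\mathsf B_*,\mathsf C_*$ and, for each predicate $P$, tags $\mathsf B_P,\mathsf C_{P,0},\mathsf C_{P,1}$. There are two kinds of heads.

A *variable* head $\mathsf{AB}_P$ has the single option $\{\mathsf C_{P,0}\mathsf D,\ \mathsf C_{P,1}\mathsf D\}$.

The *selector* head $\mathsf{AB}_*$, followed by $z$, has these options:

- $\{\mathsf C_*\mathsf D\}$, if $z\notin0^*$;
- $\{b\,\mathsf C_*\mathsf D\}$, for each bit $b$ with $z\triangleright b\notin0^*$;
- one option for each schema whose guard contains $z$. It consists of a reply $\mathsf C_{P,\nu}\mathsf D$ for each literal $P(z)=\nu$ of the schema, and a reply $b\,\mathsf C_{P,\nu}\mathsf D$ for each literal $P(z\triangleright b)=\nu$.

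These options depend only on the guards of $\Phi$ and on the guards $00^*$ and $10^*$.

(Only if) Suppose that $\Phi$ has $p$ predicates and a satisfying interpretation. Player 1 answers a served request $\mathsf{AB}_Pz$ with $\mathsf C_{P,P(z)}\mathsf D$. When a selector request is served with the option of a schema, he chooses a true literal. The trail of every served request then ends in the set
$$\{z\,\mathsf C_{P,P(z)}\mathsf D\mid P\text{ a predicate},\ z\in\{0,1\}^m\}\ \cup\ \{z\,\mathsf C_*\mathsf D\mid z\in\{0,1\}^m,\ z\ne0^m\}.$$
This set has $(p+1)2^m-1$ windows, while there are $(p+1)2^m$ requests. In an $\ell$-balanced play, Lemma 10 would make the total frequency of the former at least that of the latter, which is impossible.

(If) Suppose that $\Phi$ is not $m$-satisfiable. By Section 4.1, it suffices to find an $\ell$-balanced play consistent with any given window strategy $\tau$. Such a strategy fixes a reply for each request and each of its options. Define $P(z)=\nu$ if it answers $\mathsf{AB}_Pz$ with $\mathsf C_{P,\nu}\mathsf D$.

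Under this interpretation, some schema $c$ fails at some word $z^*\in\{0,1\}^m$ in its guard. Take a shortest sequence $0^m=z_0,z_1,\dots,z_t=z^*$ with $z_{i+1}=z_i\triangleright b_i$. Its members are pairwise distinct. Assign options to the selector requests as follows:

- to $\mathsf{AB}_*z_i$, for $i<t$, the option $\{b_i\mathsf C_*\mathsf D\}$;
- to $\mathsf{AB}_*z^*$, the option of $c$;
- to all others, the option $\{\mathsf C_*\mathsf D\}$.

These options are available, because $0^m$ occurs in the sequence only as $z_0$. Variable requests receive their only option, and all replies are those of $\tau$.

We check that the trails are disjoint. Each of the first two windows of a trail determines its request. So does a window $zb\mathsf C$, which arises only from the selector request for $z$. As for the last windows, the variable requests use each $z\mathsf C_{P,P(z)}\mathsf D$ once. The selector requests other than $\mathsf{AB}_*z^*$ use each $z\mathsf C_*\mathsf D$ with $z\ne0^m$ once. Since all literals of $c$ are false at $z^*$, the remaining trail ends in some $z\mathsf C_{P,\nu}\mathsf D$ with $\nu\ne P(z)$, which is otherwise unused.

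Lemma 11 now gives an $\ell$-balanced play consistent with $\tau$. ∎

### 4.4 Hardness on Graphs

A single player can give different replies to different occurrences of one request. This leads to fractional truth values, which for Horn formulas can be rounded.

**Lemma 13.** *For every nonempty Horn shift formula $\Phi$ there is a request system with singleton options such that, for all $m\ge2$, the request arena has an $(m+2)$-balanced play iff $\Phi$ is $m$-satisfiable.*

*Proof.* Number the occurrences of literals in $\Phi$ by the even numbers $0,2,\dots,t-2$, and read indices modulo $t$. We use tags $\mathsf A_i,\mathsf C_i,\mathsf B_P,\mathsf D_{P,i,\nu},\mathsf B_c,\mathsf D_c$, for $i\in\mathbb Z_t$, predicates $P$, values $\nu\in\{0,1\}$, and schemas $c$. As options are singletons, we list only the permitted replies.

A *variable* head $\mathsf A_i\mathsf B_P$ permits the replies $\mathsf C_{i+\nu}\mathsf D_{P,i,\nu}$ for $\nu\in\{0,1\}$. We call $\nu$ the *value* of the reply.

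A *clause* head $\mathsf A_0\mathsf B_c$, followed by a word $z$ outside the guard of $c$, permits only $\mathsf C_0\mathsf D_c$. If $z$ is in the guard, it permits one reply for each literal of $c$. For the literal numbered $i$, this reply is
$$\mathsf C_{i+1-\nu}\mathsf D_{P,i,1-\nu}\ \text{ if the literal is }P(z)=\nu,\qquad b\,\mathsf C_{i+1-\nu}\mathsf D_{P,i,1-\nu}\ \text{ if it is }P(z\triangleright b)=\nu .$$

(If) Given a satisfying interpretation, answer each request $\mathsf A_i\mathsf B_Pz$ with value $P(z)$. Answer each clause request whose word is in the guard with a true literal. We check that the trails are disjoint, so that Lemma 11 applies.

Each of the windows $\mathsf B_Pz\mathsf C_{i+P(z)}$ determines its request, as does each window that contains $\mathsf A_i$, $\mathsf B_c$, or $\mathsf D_c$. A window $zb\mathsf C_{i+1-\nu}$ determines the even number $i$, hence the schema, hence the request. The last windows of the variable trails are clearly distinct.

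The last window for the literal numbered $i$ is $z'\mathsf C_{i+1-\nu}\mathsf D_{P,i,1-\nu}$, where $z'$ is $z$ or $z\triangleright b$. It determines the literal. It also determines $z$, since the guard fixes the first bit. Finally, it lies in no variable trail, because $P(z')=\nu$.

(Only if) Consider an $\ell$-balanced play. For a request $r$ and a reply $s$, count the occurrences of $r$ served with $s$ in the first $n$ steps, and divide by $nk^{-\ell}$. Pass to a subsequence along which all these ratios converge, and call the limits $q(r,s)$. By Lemma 10 and $\ell$-balance, for every request $r$ and every window $w$,
$$\sum_s q(r,s)=1,\qquad\sum_{(r',s)\text{ whose trail contains }w}q(r',s)\le1 .$$

Fix $P$ and $z$, and let $p_i$ be the limit for the request $\mathsf A_i\mathsf B_Pz$ with value 1. The window $\mathsf B_Pz\mathsf C_{i+1}$ gives $p_i+(1-p_{i+1})\le1$. Going around $\mathbb Z_t$, we see that all $p_i$ are equal to one number $p(P,z)$.

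Now fix a clause request whose word is in the guard. Let $q_i$ be the limit for its literal numbered $i$, say $P(z')=\nu$. That trail has the same last window as the trail of $\mathsf A_i\mathsf B_Pz'$ with value $1-\nu$. Hence $q_i\le p(P,z')$ if $\nu=1$, and $q_i\le1-p(P,z')$ if $\nu=0$.

Set $P(z)=1$ iff $p(P,z)=1$. If all negative literals of the clause are false under this interpretation, their numbers $q_i$ vanish. Since $\sum_iq_i=1$ and the clause is Horn, it has a positive literal with $q_i=1$, and that literal is true. So $\Phi$ is $m$-satisfiable. ∎

*Proof of Theorem 8.* The upper bounds are in Section 4.1. For the lower bounds, apply Lemmas 12 and 13 to the formulas of Lemma 9. For these formulas the numbers of colors and guards are fixed, so the arenas can be built in time polynomial in $|\Phi|$ and $\log m$. ∎

The construction also shows that the order in item 3 of Corollary 6 cannot be replaced by a polynomial.

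**Corollary 14.** *For some fixed $k$ and all $\ell\ge4$, there is a $k$-colored graph with $O(\log^2\ell)$ nodes that has an $\ell$-balanced play but no $(\ell+1)$-balanced play.*

*Proof.* Apply Lemma 13 with $m=\ell-2$ to a single schema whose only literal is $P(z)=1$. The word $\mathsf T_0\,0^{m+1}\diamond$ has length $\ell+1$ and never occurs. ∎

### 4.5 Proof of Lemma 9

Fix a complete language $K$ for the class under consideration, and let $x$ be an input. We can choose a number $n\ge|x|+2$ and a fixed deterministic one-tape machine $M$ as follows. The number $n$ is polynomial in $|x|$ for EXP and NEXP, and of the form $2^{\mathrm{poly}(|x|)}$ for 2EXP and 2NEXP. Started on a tape $\vdash x\#y\dashv$ of length $N=2^n$, where $y$ consists of bits, $M$ halts in fewer than $N$ steps without visiting the two end cells. We have $x\in K$ iff $M$ does not reject for some $y$. For the deterministic classes, only $y\in0^*$ is allowed.

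The computation is an $N\times N$ tableau over a fixed alphabet. Its outer columns are constant. Each other entry below row 0 is a fixed function $\delta$ of the three entries above it.

We encode the position $(t,j)$ by a word $\langle t,j\rangle$ of length $m=\kappa(n+1)$, for a constant $\kappa$. It consists of an end marker and $n$ cells, each coded by $\kappa$ bits. The cells have tracks for $x$ padded with blanks, for $t$ and $j$ in binary, and for scratch work. A cell holding only blanks and zeros is coded by $0^\kappa$. Thus $\langle0,0\rangle$ is the only word of length $m$ in a guard $g0^*$ with $|g|=O(|x|)$. This will be the only guard that depends on $x$.

We write schemas as implications. One with no stated guard abbreviates two schemas, with guards $0\{0,1\}^*$ and $1\{0,1\}^*$.

*Moving facts between positions.* View $z$ as a circular tape with the head on its first bit. Let $\varphi$ be a partial map on codes that a fixed deterministic machine computes in place, starting and ending at the first bit of the end marker. Where $\varphi$ is undefined, the machine never reaches its halting state. We may assume that each instruction either reads, writes, and moves right, or just moves left.

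To express the *rule* $P(z)\Rightarrow Q(\varphi(z))$, take a fresh predicate $R_q$ for each state $q$, and the following Horn schemas:

- $P(z)\to R_{\rm start}(z)$ and $R_{\rm halt}(z)\to Q(z)$;
- $R_q(z)\to R_{q'}(z\triangleright b)$ with guard $a\{0,1\}^*$, if in state $q$ on reading $a$ the machine writes $b$, moves right, and enters $q'$;
- $R_q(z\triangleright a)\to R_{q'}(z)$ with guard $a\{0,1\}^*$, for both bits $a$, if in state $q$ it moves left and enters $q'$.

If $z$ is a code, these schemas derive from $P(z)$ the fact $Q(\varphi(z))$ when $\varphi(z)$ is defined, and no other fact about $Q$.

*The formula.* We use predicates $I$ and $G$, and predicates $H_\alpha$ and $H_\alpha^e$ for tableau symbols $\alpha$ and $e\in\{-1,0,1\}$. Each rule below applies when its indices are in range, and the corresponding maps are computed in place by machines independent of $x$.

1. The schema $I(z)$ with guard $g0^*$, and the rule $I\langle0,j\rangle\Rightarrow I\langle0,j+1\rangle$.
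2. The rules $I\langle0,j\rangle\Rightarrow H_\alpha\langle0,j\rangle$, for the cells $j$ outside $y$ whose initial entry is $\alpha$.
3. The rule $I\langle0,j\rangle\Rightarrow G\langle0,j\rangle$, for the cells $j$ inside $y$, and the schema $G(z)\to H_0(z)\vee H_1(z)$. For the deterministic classes we omit $H_1(z)$, and the formula is then Horn.
4. The rules $H_\alpha\langle t,j\rangle\Rightarrow H^e_\alpha\langle t+1,j+e\rangle$.
5. The schemas $H^1_\alpha(z)\wedge H^0_\beta(z)\wedge H^{-1}_\gamma(z)\to H_{\delta(\alpha,\beta,\gamma)}(z)$, and $H^0_\alpha(z)\to H_\alpha(z)$ for $\alpha\in\{\vdash,\dashv\}$.
6. The schemas $\neg H_\alpha(z)$, for the symbols $\alpha$ that carry the rejecting state.

Suppose that the formula is $m$-satisfiable. By items 1 and 3, we can choose $y$ so that $H_b\langle0,j\rangle$ holds whenever cell $j$ lies inside $y$ and holds the bit $b$. By induction on $t$, the fact $H_\alpha\langle t,j\rangle$ holds whenever $\alpha$ is entry $(t,j)$ of the tableau for $y$. By item 6, $M$ does not reject.

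Conversely, suppose that $M$ does not reject for some allowed $y$. Take the least interpretation that contains the facts $H_b\langle0,j\rangle$ describing $y$ and is closed under the schemas with exactly one positive literal. In it, $G$ holds exactly at the initial cells of $y$, and $H_\alpha$ holds exactly at the codes of the tableau entries equal to $\alpha$. Hence items 3 and 6 are satisfied too.

Finally, both $g$ and $m$, in the appropriate notation, are computable from $x$ in polynomial time. ∎

## 5 Conclusions

On finite colored arenas, prescribing consistent frequencies for all patterns is no more demanding than asking each pattern of positive frequency to recur. Enforceability of normality is PSPACE-complete. Balance at a single order is Co-NEXP-complete or Co-2NEXP-complete, according to how the order is written, and EXP-complete or 2EXP-complete with one player.

Two questions remain. The lower bounds for $\ell$-balance use a fixed but large set of colors, and we have not proved them for two colors. Also, Corollaries 6 and 14 place the worst-case order at which enforcing $\ell$-balance becomes equivalent to enforcing normality between $2^{\Omega(\sqrt{|V|})}$ and $2^{|V|}+|V|$. Its exact growth is open.
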